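# Coordinate-Free Polyhedral Selections for Convex Multiparametric Quadratic Programs

Claude

*Autonomous unpublished manuscript*

***Abstract*—An explicit rule is constructed that selects a point from every nonempty polyhedron containing no line, commutes with all injective affine maps, and is a continuous piecewise affine function of the right-hand side. For a convex multiparametric quadratic program (mp-QP) whose optimal sets contain no line, it gives a piecewise affine optimizer that is independent of the choice of variables, the scaling of the constraints, and redundant constraints. The optimizer is continuous wherever the optimal set map is lower semicontinuous. For bounded sets, a non-constructive argument shows that such a rule can also be made stable under all perturbations that preserve dimension, and uniformly close to the centroid. More generally, an interior affine invariant point, given in every dimension, is a uniform limit of such rules if and only if it respects Cartesian products.**

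***Index Terms*—Multiparametric programming, continuous selection, affine invariant point, piecewise affine function, explicit model predictive control.**

## I. INTRODUCTION

A strictly convex mp-QP has a continuous piecewise affine optimizer [3]. If the problem is merely convex, ties must be broken. Spjøtvold, Tøndel and Johansen [1], [2] choose the optimizer of least Euclidean norm. They obtain a unique polyhedral representation, which is continuous if the optimal set map is continuous. Least norm selections of polyhedral multifunctions are studied in [4], and a lexicographic method for linear programs is given in [5]. The existence of continuous selections for parametric variational inequalities is treated in [6].

These representations are independent of the algorithm, but they depend on how the problem is written. In the example of Section VI, changing the unit of one variable moves the boundary between the minimum norm regions to any prescribed interior position. We ask whether a continuous piecewise affine optimizer can be determined by the optimal sets alone, with no reference to coordinates.

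The classical centers of convex sets do not provide one. The Steiner point [7] is piecewise affine in the right-hand side, but it is tied to a Euclidean structure. The centroid, the Santaló point and the center of the John ellipsoid are affine invariant points in the sense of Grünbaum [8]–[10], but they depend nonlinearly on the right-hand side. The piecewise algebraic dependence of the Santaló point is described in [11]. The analytic center is also nonlinear, and it is affected by redundant constraints. To our knowledge, no rule that is both affinely equivariant and continuous piecewise affine has been given.

We construct such a rule on all polyhedra without lines (Theorem 1) and apply it to the mp-QP (Theorem 2). The restriction on lines is necessary. The rule moves the facets inward at speeds determined by their normals, and recomputes the speeds whenever a facet disappears. Moving hyperplanes inward is familiar from the nucleolus [12] and the straight skeleton [13]. Speeds that do not depend on units occur in the planar bargaining solution of [14]. Our speeds come from a logarithmic least squares scaling, which is applied to matrix entries in [15] and to minors here.

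We then allow the facet normals to move. Theorem 3 shows that the rule can be chosen to be an affine invariant point in Grünbaum's sense, continuous on all convex bodies of each dimension. It also identifies the uniform limits of these rules: they are the affine invariant points that respect products. The proof uses the extension technique for affine invariant points found in [10].

In explicit model predictive control, the same controller may be written with or without state variables, with slack variables, or with a pre-stabilizing feedback. With the selections below, all these formulations give the same control law and the same regions.

## II. PRELIMINARIES

### A. Problem setup

Consider the convex mp-QP

$$\min_{x\in\mathbb R^n}\{f(x,\theta)\mid Ax\le b+S\theta\},\qquad f(x,\theta)=\tfrac12x^THx+\theta^TF^Tx+c^Tx, \tag{1}$$

where $H=H^T\ge0$ and $\theta$ ranges over a polyhedron $\Theta\subseteq\mathbb R^s$. The optimal set is $X^*(\theta)$, and $\Theta^*$ is the set of parameters for which it is nonempty.

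We write $A_i$ for a row of $A$, $A_J$ for a set of rows, and

$$P(A,b)=\{x\mid Ax\le b\},\qquad D(A)=\{b\mid P(A,b)\ne\emptyset\}.$$

A nonempty polyhedron is *pointed* if it contains no line, that is, if $A$ has full column rank.

A set is *semilinear* if it is a finite union of sets given by finitely many strict or weak affine inequalities. A map is *piecewise affine* (PWA) if its graph is semilinear. Projections of semilinear sets are semilinear, so compositions of PWA maps are PWA. We use two standard facts. The value of a linear program, if finite for one right-hand side, is continuous and PWA on $D(A)$. The optimizer of a strictly convex mp-QP is continuous and PWA [3].

*Definition 1 (Intrinsic rule):* A *rule* on a class of nonempty convex sets, in spaces of all dimensions, assigns a point $\sigma(K)\in K$ to each member $K$. It is *intrinsic* if $\sigma(TK)=T\sigma(K)$ for every affine map $T$ that is injective on $K$.

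*Definition 2 (Polyhedral rule):* A rule is *polyhedral* if $b\mapsto\sigma(P(A,b))$ is continuous and PWA on $D(A)$, for every $A$ whose nonempty polyhedra $P(A,b)$ belong to the class.

*Definition 3 (Multiplicative rule):* A rule is *multiplicative* if $\sigma(K\times L)=(\sigma(K),\sigma(L))$.

### B. Facet matrices

Let $A$ be $m\times d$ of rank $d\geq1$. A *basis* is a set $B$ of $d$ rows with $\det A_B\ne0$. Let $U(A)$ be the set of $b$ for which $P(A,b)$ has $m$ facets. We call $A$ a *facet matrix* if $U(A)\ne\emptyset$.

For nonzero rows, $b\in U(A)$ holds exactly when each constraint is the only active one at some feasible point. Hence $U(A)$ is an open, convex, semilinear cone. For a facet matrix we can therefore write

$$U(A)=\{b\mid \ell_\nu(b)>0\text{ for all }\nu\} \tag{2}$$

with finitely many linear forms $\ell_\nu$, possibly none.

Suppose that the rows are nonzero and no two are positively proportional. If $E$ is an ellipsoid centered at the origin and $v_i=\max_{x\in E}A_ix$, the points of tangency show that $v\in U(A)$. These two conditions on the rows thus characterize facet matrices.

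Two matrices of equal size have the same *type* if the same sets of rows are linearly independent. We use Hoffman's bound [16] in the form

$$\operatorname{dist}(x,P(A,b))\le\max_I\|A_I^+\|\,\|(Ax-b)_+\|,\qquad b\in D(A), \tag{3}$$

where $I$ ranges over the independent sets of rows and $A_I^+$ is the pseudoinverse. Indeed, if $\bar x$ is the projection of $x$, then $x-\bar x=A_I^T\lambda$ with $\lambda\ge0$ for some independent active set $I$, and $\|x-\bar x\|^2=\lambda^T(A_Ix-b_I)$. The constant in (3) is continuous within a type.

A convex set is *decomposable* if it is affinely isomorphic to a product of two sets of positive dimension.

*Lemma 1 (Common refinement):* Any two product decompositions of a pointed polyhedron, or of a compact convex set, have a common refinement.

*Proof:* Work in the affine hull. The set is the intersection of its supporting half-spaces at regular boundary points [7]. Its decompositions therefore correspond to direct sums $\bigoplus V_i$ of the dual space such that each of these normals lies in some $V_i$. Given a second sum $\bigoplus V'_j$, the spaces $V_i\cap V'_j$ are independent and contain all these normals, which span the dual space. ■

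In particular, a polyhedron with facet matrix $A$ is decomposable exactly when the rows split into two nonempty groups spanning complementary subspaces. This depends only on the type of $A$, and we apply the same word to $A$.

## III. AN INTRINSIC POLYHEDRAL RULE

### A. Scaling of the constraints

*Lemma 2 (Canonical scaling):* Let $A$ be an indecomposable $m\times d$ facet matrix. The function

$$t\mapsto\sum_{\text{bases }B}\Big(\log|\det A_B|+\sum_{i\in B}t_i\Big)^2 \tag{4}$$

has a unique minimizer $t\in\mathbb R^m$. Put $W=\operatorname{diag}(e^{t_i})$ and $\bar A=WA$. Then $\bar A$ is continuous in $A$ within a type. If $\Pi$ is a permutation matrix, $\Lambda$ is positive diagonal and $T$ is invertible, then

$$\overline{\Pi\Lambda AT}=|\det T|^{-1/d}\,\Pi\bar AT. \tag{5}$$

*Proof:* Suppose that $\sum_{i\in B}t_i=0$ for all bases, and fix a basis $B$. If row $j\in B$ occurs in the expansion of a row $i\notin B$, then exchanging $j$ for $i$ gives another basis, so $t_i=t_j$. Thus the rows on which $t$ is maximal and the remaining rows span complementary subspaces. Since $A$ is indecomposable, $t$ is constant, and hence zero.

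It follows that (4) is a least squares problem of full column rank, with a coefficient matrix that depends only on the type. This gives uniqueness and continuity. Finally, $M\mapsto|\det T|^{-1/d}\Pi MT$ maps the positive row scalings of $A$ bijectively onto those of $\Pi\Lambda AT$, and it preserves the absolute values of the maximal minors. This gives (5). ■

### B. Construction of the rule

We define $\sigma$ on pointed polyhedra by induction on the number of facets. A polyhedron without facets is a point, and $\sigma$ selects it. Otherwise identify the affine hull of $P$ with $\mathbb R^d$, and write $P=P(A,b)$ with $A$ an $m\times d$ facet matrix and $b\in U(A)$.

(a) If $P$ is decomposable, apply $\sigma$ to each indecomposable factor.

(b) If $P$ is indecomposable and $U(A)\ne\mathbb R^m$, let $E=\{x\mid\|\bar Ax\|\le1\}$ and $v_i=\max_{x\in E}A_ix$. Set

$$\sigma(P)=\sigma\big(P(A,b-\tau(b)v)\big),\qquad \tau(b)=\max\Big\{0,\ \min_\nu\frac{\ell_\nu(b)}{\ell_\nu(v)}\Big\}. \tag{6}$$

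(c) If $P$ is indecomposable and $U(A)=\mathbb R^m$, let $\sigma(P)$ minimize $\|W(b-Ax)\|$ over $x\in P$.

In (b) we have $\ell_\nu(v)>0$ because $v\in U(A)$. The point $b-\tau(b)v$ lies on the boundary of $U(A)$, and $D(A)$ is closed. So the new polyhedron is nonempty and has fewer facets. In (c) the cone $P(A,0)$ is full-dimensional, so this case does not occur for polytopes.

*Theorem 1 (Existence of the rule):* The rule $\sigma$ is intrinsic, multiplicative and polyhedral on the class of pointed polyhedra. If $P$ is a polytope, then $\sigma(P)$ lies in its relative interior.

*Proof:* We first show, by induction on the number of facets, that $\sigma(P)$ is independent of the coordinates and of the order and scaling of the rows. In case (a) this follows from Lemma 1. In case (b),

$$P(A,b-tv)=\{x\mid x+tE\subseteq P\},\qquad t\ge0.$$

By (5), $E$ transforms with the linear part of the coordinate change, up to a dilation, which only reparametrizes $t$. Hence the first member of this family with fewer than $m$ facets transforms with $P$. In case (c), (5) shows that the objective is only multiplied by a constant. Thus $\sigma$ is well defined and intrinsic.

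The rule is multiplicative by (a). The statement on polytopes follows by induction, since in (b) the new polyhedron lies in the interior of $P$.

Now let $A$ be any matrix of full column rank. We show by induction on its number of rows that $\sigma_A(b)=\sigma(P(A,b))$ is continuous and PWA. This is trivial if $A$ has no columns. Otherwise $Z=D(A)\setminus U(A)$ is the union of the following sets:

- $Z_i$, where constraint $i$ can be deleted without changing the polyhedron;
- $Z_i'$, for $A_i\ne0$, where constraint $i$ is active on the whole polyhedron.

Each nonempty one is closed and semilinear, since it is described by comparing $b_i$ with the value of a linear program.

On $Z_i$, delete constraint $i$. On $Z'_i$, substitute $x=Ny+b_iA_i^T/\|A_i\|^2$, where the columns of $N$ form a basis of $\ker A_i$, and then delete constraint $i$. Either way we obtain a matrix of full column rank with one row less, and a right-hand side that is linear in $b$. Since $\sigma$ is intrinsic, the induction hypothesis shows that $\sigma_A$ is continuous and PWA on each of these closed sets, and therefore on $Z$.

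If $U(A)$ is empty, we are done. If $A$ is a decomposable facet matrix, then on all of $D(A)$ the polyhedron is a product of polyhedra with fewer rows, and multiplicativity gives the claim. In case (b), the map $b\mapsto b-\tau(b)v$ is continuous and PWA, sends $D(A)$ into $Z$, and fixes $Z$. So $\sigma_A$ is its composition with $\sigma_A|_Z$. In case (c), $\sigma_A$ is the optimizer of a strictly convex mp-QP. ■

*Remark 1:* The step length in (b) is

$$\tau(b)=\min_i\ \max\{t\mid \exists x:\ Ax\le b-tv,\ A_ix=b_i-tv_i\}.$$

Every step removes a facet. A polytope given by $q$ inequalities is therefore processed with $O(q^2)$ linear programs and at most $q$ scalings. Each scaling involves up to $\binom qd$ minors, but it depends only on the normals.

### C. Limits of intrinsic rules

*Proposition 1:*

(i) No intrinsic rule is defined on a polyhedron that contains a line.

(ii) No intrinsic rule on polytopes is Hausdorff continuous when the dimension is allowed to drop in the limit.

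(iii) Every intrinsic polyhedral rule is multiplicative on polytopes.

(iv) There is a family of pentagons with fixed normals on which no intrinsic polyhedral rule is an affine function of $b$.

*Proof:* (i) Translation along the line preserves the polyhedron and fixes no point.

(ii) By symmetry, an intrinsic rule selects the centroid of a simplex. On $\operatorname{conv}\{0,e_1,te_2\}$ this tends to $e_1/3$ as $t\to0$, whereas the limit segment has midpoint $e_1/2$.

(iii) If $\sigma(K\times L)=(u,w)$, then $\sigma(K\times tL)=(u,tw)$ for $t>0$. Only the right-hand side depends on $t$, so letting $t\to0$ gives $u=\sigma(K)$. Likewise $w=\sigma(L)$.

(iv) Let $A$ be the facet matrix of the pentagon

$$\operatorname{conv}\{0,e_1,e_2\}+\operatorname{conv}\{0,e_1,e_1+e_2\}=\operatorname{conv}\{0,2e_1,e_1+e_2\}+[0,e_2].$$

If $\sigma(P(A,b))$ were affine on $U(A)$, homogeneity and continuity would make it linear on the closure of $U(A)$. This closure contains the support values of all four summands. The second coordinates of their centroids would then give $\frac13+\frac13=\frac13+\frac12$. ■

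By (iv), the parameter set must sometimes be subdivided even where the optimal sets all have the same combinatorial type.

## IV. CONVEX MP-QP

Recall that $X^*$ is *lower semicontinuous* at $\theta_0\in\Theta^*$ if, whenever $\theta_k\to\theta_0$ in $\Theta^*$, every point of $X^*(\theta_0)$ is a limit of points $x_k\in X^*(\theta_k)$. This holds everywhere if $F=0$ [1, Corollary 3].

*Theorem 2 (Coordinate-free solution):* Suppose that the optimal sets of (1) are pointed, and let $\sigma$ be an intrinsic polyhedral rule on pointed polyhedra. If the optimal sets are bounded, $\sigma$ need only be defined on polytopes. Put $x^*(\theta)=\sigma(X^*(\theta))$.

(i) The optimizer $x^*$ is PWA on $\Theta^*$.

(ii) It is continuous at every point where $X^*$ is lower semicontinuous.

(iii) If a second mp-QP has optimal sets $TX^*(\theta)+G\theta+g$, where $T$ has full column rank, then its selected optimizer is $Tx^*(\theta)+G\theta+g$.

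*Proof:* Let $(\bar x,\lambda)$ satisfy the Karush–Kuhn–Tucker (KKT) conditions at $\theta$, and let $J$ be the support of $\lambda$. Then

$$f(x,\theta)-f(\bar x,\theta)=\tfrac12(x-\bar x)^TH(x-\bar x)+\lambda^T(b+S\theta-Ax).$$

Consequently

$$X^*(\theta)=\{x\mid Ax\le b+S\theta,\ A_Jx=b_J+S_J\theta,\ Hx=H\bar x\}. \tag{7}$$

For fixed $J$, this polyhedron has a fixed matrix and a right-hand side that is affine in $(\theta,\bar x)$. The KKT triples $(\theta,\bar x,\lambda)$ with support $J$ form a semilinear set. The graph of $x^*$ is thus a finite union of projections of semilinear sets, which proves (i).

For (ii), let $\theta_k\to\theta_0$, and choose $x_k\in X^*(\theta_k)$ converging to some $x_0\in X^*(\theta_0)$. Every subsequence has a further subsequence along which (7) holds with $\bar x=x_k$ and a fixed $J$. Let $P_0$ be the right side of (7) at $(\theta_0,x_0)$. By (3), $X^*(\theta_k)\to P_0$.

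Lower semicontinuity gives $X^*(\theta_0)\subseteq P_0$. Conversely, each point of $P_0$ is feasible at $\theta_0$ and has cost $\lim f(x_k,\theta_k)=f(x_0,\theta_0)$. So $P_0=X^*(\theta_0)$. Since $\sigma$ is polyhedral, $x^*(\theta_k)\to x^*(\theta_0)$.

Statement (iii) is Definition 1. ■

*Remark 2:* Scaling the constraints or adding redundant ones does not change $X^*$. Changes of units, slack variables, elimination of equality constraints and pre-stabilizing feedback are covered by (iii).

The regions are invariant as well. Assume that $\Theta^*$ is full-dimensional. For each affine function that agrees with $x^*$ on an open set, take the closure of the interior of the set of agreement. These finitely many sets are the same for both problems in (iii). Cutting them by all hyperplanes that contain an $(s-1)$-dimensional piece of one of their boundaries gives convex regions with disjoint interiors, without any further choice.

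## V. STABILITY UNDER PERTURBATION OF THE NORMALS

The weights in Lemma 2 can be singular when a minor of $A$ tends to zero. Theorem 1 therefore gives no stability with respect to $A$. In this section we obtain polyhedral rules on compact sets with all the continuity that Proposition 1(ii) leaves possible in a fixed dimension. We start from a continuous rule and make it PWA on successively larger classes of polytopes, by summably small corrections.

### A. Centers

Let $\mathcal K_d$ be the space of $d$-dimensional compact convex subsets of $\mathbb R^d$, with the Hausdorff metric.

*Definition 4 (Center):* A *center* is an intrinsic rule on compact convex sets that selects a relative interior point and is continuous on every $\mathcal K_d$. A *$d$-center* is a multiplicative center that is defined only on sets of dimension at most $d$.

Thus a center consists of one proper affine invariant point [9] in each dimension. By choosing convergent orthonormal frames, one sees that it is continuous along every convergent sequence of sets whose dimension equals that of the limit. The centroid is a multiplicative center.

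Fix a center $p$. Let $\|\cdot\|_K$ be the norm, on the subspace parallel to $K$, with unit ball

$$(K-p(K))\cap(p(K)-K).$$

It is affinely invariant and depends continuously on $K\in\mathcal K_d$. For a polytope $P=P(A,b)$, define the *widths*

$$\omega_i=\max_{x\in P}A_ix-\min_{x\in P}A_ix,\qquad \omega_{\max}=\max_i\omega_i.$$

The John ellipsoid is continuous and affinely equivariant on $\mathcal K_d$. The set $\mathcal J_d$ of bodies whose John ellipsoid is the unit ball is compact (see [9], [10]). Moving a set into this position gives two facts.

(C1) There is $\alpha_d>0$ such that the unit ball of $\|\cdot\|_K$ contains $\alpha_d(K-K)$ for all $K\in\mathcal K_d$. Hence, for $P=P(A,b)\in\mathcal K_d$, the inequalities $|A_ix|\le\delta\omega_i$ for all $i$ imply $\|x\|_P\le\delta/\alpha_d$.

(C2) For each $d$-center $\pi$ and $\delta>0$ there is $\eta>0$ with the following property. If $0\in L$, $\dim L\le d$ and $(1-\eta)L\subseteq K\subseteq(1+\eta)L$, then $\pi(K)-\pi(L)\in\delta(K-K)$.

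*Lemma 3 (Extension):* Let $\mathcal Y\subseteq\mathcal K_d$ be closed and affinely invariant. Let $e:\mathcal Y\to\mathbb R^d$ be continuous, with $e(TK+x)=Te(K)$ for invertible linear $T$, and with $\|e(K)\|_K\le\varepsilon$. Then $e$ extends to $\mathcal K_d$ with the same properties.

*Proof:* We may assume $\varepsilon>0$. Extend $e$ from $\mathcal Y\cap\mathcal J_d$ to $\mathcal J_d$ by Tietze's theorem. Average the extension over the orthogonal group to make it equivariant, and divide it by $\max\{1,\|e(K)\|_K/\varepsilon\}$. Neither operation changes it on $\mathcal Y\cap\mathcal J_d$.

Every $K\in\mathcal K_d$ is $T_KK_0+x_K$, where $K_0\in\mathcal J_d$, the matrix $T_K$ is symmetric positive definite, and all three depend continuously on $K$. Set $e(K)=T_Ke(K_0)$. Affinely equivalent members of $\mathcal J_d$ differ by an orthogonal map, so this extension is equivariant. ■

### B. Thin polytopes

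Call $A$ *bounded* if $P(A,0)=\{0\}$. A constant is chosen *locally in $A$* if one value serves all matrices of the same type in a neighborhood of any given matrix.

Within a type, (3) shows that boundedness is preserved under limits, and that $P(A,b)$ is Hausdorff continuous in $(A,b)$ for bounded $A$ and $b\in D(A)$. Boundedness is an open condition. Being a facet matrix is both open and closed within a type.

The following reduction is used twice. Let $A^k\to A$ within a type, and let $P^k=P(A^k,b^k)$ be nonempty. Along a subsequence, the set $I_0$ of constraints active on all of $P^k$ is fixed, and orthonormal bases $N^k$ of $\ker A^k_{I_0}$ converge. The matrices $A^kN^k$ then converge within a type, because

$$\operatorname{rank}(A^k_IN^k)=\operatorname{rank}A^k_{I\cup I_0}-\operatorname{rank}A^k_{I_0}.$$

Up to translation they describe $P^k$ as a full-dimensional polytope with the same widths. We call this *passing to the affine hull*.

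*Definition 5 (Thin set):* Let $0<\gamma<1$. A nonempty proper set $J$ of rows is *$\gamma$-thin* for $P=P(A,b)$ if

$$\max_{j\in J}\omega_j<\gamma\min_{i\notin J}\omega_i.$$

The $\gamma$-thin sets form a chain under inclusion. For any nonempty $J$, define the polytope

$$Q_J=\{z\in(\ker A_J)^\perp\mid A_jz\in A_jP\text{ for all }j\in J\}.$$

It contains the orthogonal projection of $P$ onto $(\ker A_J)^\perp$.

*Lemma 4 (Thin polytopes are almost products):* Let $\pi$ be a $d$-center and $\delta>0$. Locally in a bounded matrix $A$ with $n\le d$ columns, there is $\gamma>0$ such that the following holds whenever $J$ is $\gamma$-thin for $P=P(A,b)$. We have $\operatorname{rank}A_J<n$ and $A_JQ_J=A_JP$, and there is $x^J\in P$ with

$$A_Jx^J=A_J\pi(Q_J)=\pi(A_JP),\qquad x^J-\pi(P)\in\delta(P-P). \tag{8}$$

If the centroid of $P$ is the origin and $R=P\cap\ker A_J$, then also

$$P\subseteq Q_J+(1+\delta)R,\qquad \pi(Q_J)+\pi(R)-\pi(P)\in\delta(P-P). \tag{9}$$

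*Proof:* Translate the centroid to the origin and replace $b_i$ by $\max_{x\in P}A_ix$. The standard inclusion $-P\subseteq nP$ gives $b_i\ge\omega_i/(n+1)$. For $z\in Q_J$ we have $\|z\|\le C\max_{j\in J}\omega_j$, with $C$ chosen locally in $A$. Given $\eta\in(0,1)$, a small $\gamma$ therefore ensures that

$$|A_iz|\le\eta b_i\qquad(z\in Q_J,\ i\notin J).$$

Checking the constraints in $J$ and outside $J$ separately gives

$$Q_J+(1-\eta)R\subseteq P\subseteq Q_J+(1+\eta)R. \tag{10}$$

Hence $A_JQ_J=A_JP$. If $A_J$ had rank $n$, then $P=Q_J$, and $0<b_i\le\eta b_i$ would hold for $i\notin J$. So the rank is less than $n$.

The sum $Q_J+R$ is direct, so $\pi(Q_J+R)=\pi(Q_J)+\pi(R)$. For small $\eta$, (10) and (C2) give (9) with $\delta/2$ in place of $\delta$. The point $x^J=\pi(Q_J)+(1-\eta)\pi(R)$ lies in $P$ by (10). It satisfies (8), since $\eta\le\delta/2$ and $A_J$ is injective on $Q_J$. ■

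*Lemma 5 (Continuity within a type):* If $\pi$ is a $d$-center, then $\pi(P(A,b))$ is jointly continuous in $(A,b)$, for bounded $A$ of a fixed type with at most $d$ columns and $b\in D(A)$.

*Proof:* Let $(A^k,b^k)\to(A,b)$, so that $P^k\to P$. It suffices to prove convergence along a subsequence. Passing to the affine hull and translating, we may assume that each $P^k$ is full-dimensional with centroid $0$. The claim is clear if $P$ is full-dimensional or a point.

Otherwise let $J$ be the set of rows of width zero for $P$. Then $\ker A_J$ is parallel to $P$, and for every $\gamma$ the set $J$ is eventually $\gamma$-thin for $P^k$. In Lemma 4 we have $Q_J^k\to\{0\}$, so $R^k\to P$ by (9). Also $\dim R^k=\dim\ker A^k_J=\dim P$. Thus $\pi(R^k)\to\pi(P)$, and (9) gives $\pi(P^k)\to\pi(P)$. ■

### C. Making a center piecewise affine

Fix $d\ge1$. Let $\mathcal Y_0$ consist of the compact convex sets of dimension less than $d$ and the decomposable ones of dimension $d$. To a $d$-dimensional polytope assign the pair $(m,r)$, where $m$ is its number of facets and $r$ is the number of bases of its facet matrix. List the possible pairs in lexicographic order. Obtain $\mathcal Y_j$ from $\mathcal Y_{j-1}$ by adding the polytopes with the $j$-th pair.

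Each $\mathcal Y_j\cap\mathcal K_d$ is closed. To see this, first let $T^k(K^k\times L^k)$ converge in $\mathcal K_d$, with $T^k$ affine and both factors in John position. The maps $T^k$ are bounded. Along a subsequence the maps and the factors converge, so the limit is decomposable.

Next let polytopes with $m$ facets converge in $\mathcal K_d$. Along a subsequence their descriptions with unit rows converge to a description of the limit. The limit either has fewer facets, or has this description as its facet description. In the second case the number of bases cannot increase in the limit.

*Definition 6 (Tame center):* A $d$-center $\pi$ is *tame* on a class $\mathcal Y$ if the following hold for bounded $A$ with at most $d$ columns, and for those $b$ with $P=P(A,b)\in\mathcal Y$.

(T1) $\pi(P)$ is a PWA function of $b$.

(T2) Locally in $A$, there is $\gamma>0$ such that $A_J\pi(P)=\pi(A_JP)$ for every $\gamma$-thin $J$.

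Condition (T2) is an exact version of (8). It is what preserves continuity at products during the construction.

*Lemma 6:* If $\mathcal Y$ is one of the classes $\mathcal Y_j$, or their union, it suffices to verify (T1) and (T2) for facet matrices $A$ and $b\in U(A)$.

*Proof:* Divide $D(A)$ into finitely many semilinear sets, on each of which the constraints active on all of $P$ are fixed, and a fixed set $I$ of rows defines the facets, one row for each facet. On each piece, $P$ is a translate of an injective linear image of a polytope with a fixed facet matrix. The translation and the right-hand side are linear in $b$, and membership in $\mathcal Y$ depends only on the type of the facet matrix. This gives (T1).

If (T2) fails, there are $A^k\to A$ within a type, polytopes $P^k\in\mathcal Y$, and a set $J$ that is $\gamma_k$-thin with $\gamma_k\to0$ and violates the identity for every $k$. Pass to the affine hull, and to a subsequence on which the facets are given by the same rows $I$.

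Let $u$ be a unit vector in $\ker A^k_{I\cap J}$. From the centroid of $P^k$ one can move a distance $\kappa\min_{i\notin J}\omega_i$ along $u$ without leaving $P^k$, where $\kappa>0$ is independent of $k$. Hence $|A^k_ju|\le\gamma_k/\kappa$ for $j\in J$. So the distance from $A_j^k$ to the row space of $A^k_{I\cap J}$ tends to zero. Since the convergence is within a type, this distance is zero.

Thus $A^k_J$ and $A^k_{I\cap J}$ have the same kernel, and the identities for $J$ and $I\cap J$ are equivalent. The latter is trivial if $I\cap J$ is empty or equal to $I$. Otherwise $I\cap J$ is $\gamma_k$-thin for the facet matrices $A^k_I$, which converge within a type. The identity then holds for large $k$, a contradiction. ■

*Lemma 7 (Local correction):* Let $\pi$ be a $d$-center that is tame on $\mathcal Y_{j-1}$. Let $A^0$ be the $m\times d$ facet matrix of a polytope in $\mathcal Y_j\setminus\mathcal Y_{j-1}$, and let $\delta>0$. There are $\gamma>0$, a neighborhood $\mathcal O$ of $A^0$ within its type, and a continuous function $\phi(A,b)$, for $A\in\mathcal O$ and $b\in D(A)$, with the following properties, where $P=P(A,b)$.

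(a) $\phi$ is PWA in $b$, and $\phi(A,tb+Ax)=t\phi(A,b)+x$ for $t>0$.

(b) $\phi=\pi(P)$ if $b\notin U(A)$.

(c) $A_J\phi=\pi(A_JP)$ if $J$ is $\gamma/2$-thin.

(d) $|A_i(\phi-\pi(P))|\le3\delta\omega_i$ for all $i$.

*Proof:* We construct one function with the right boundary values, and project it onto a polytope that enforces (c) and (d). Note that $P\in\mathcal Y_{j-1}$ whenever $b\in D(A)\setminus U(A)$.

*Choice of $\gamma$.* Choose $\mathcal O$ and $\gamma$ so that Lemma 4 holds, and so that the identity in (T2) holds for $b\notin U(A)$. We also require that

$$A_{J'}\pi(Q_J)=\pi(A_{J'}P)\quad\text{whenever }J'\subseteq J\text{ are both }\gamma\text{-thin}. \tag{11}$$

For $J'=J$ this is (8). For $J'\ne J$ it follows from (T2) applied to $Q_J$. Indeed, in orthonormal coordinates on $(\ker A_J)^\perp$, the polytope $Q_J$ has dimension less than $d$ and is described by the rows $\pm A_i$, $i\in J$. It has the same widths as $P$ in these rows, because $A_JQ_J=A_JP$.

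*Boundary values.* Put $v_i=\|A_i\|$, so that $v\in U(A)$, and define $\tau(A,b)$ as in (6) using this $v$.

This function is jointly continuous. It is lower semicontinuous because the condition $b\in U(A)$ is open in $(A,b)$. For upper semicontinuity, let $(A^k,b^k)\to(A,b)$ and $0<t<\limsup\tau(A^k,b^k)$. In the limit, every constraint of $P(A,b-tv)$ is active at some feasible point. Adding $t'>0$ times the points of tangency of the unit ball shows that $b-(t-t')v\in U(A)$. Hence $\tau(A,b)\ge t$.

By Lemma 5 and (T1), the point

$$\phi^0=\pi\big(P(A,b-\tau(A,b)v)\big)\in P$$

is continuous in $(A,b)$ and satisfies (a) and (b).

*Approximation.* Put $\delta'=\delta(\gamma/2)^m$ and $h_i=\max_{x\in P}A_ix-A_i\phi^0$. Then $0\le h_i\le\omega_i$ and $P=\phi^0+P(A,h)$.

Interpolate $h\mapsto\pi(P(A^0,h))$ linearly on a fine triangulation of the unit simplex, and extend the result homogeneously to a function $\psi^0$ on $\mathbb R^m_+$. After shrinking $\mathcal O$, Lemma 5 shows that $\psi=\phi^0+\psi^0(h)$ satisfies

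$$|A_i(\psi-\pi(P))|\le\delta'\omega_{\max}\quad\text{for all }i. \tag{12}$$

The function $\psi$ is continuous and satisfies (a).

*Projection.* For each nonempty $J$ with $\operatorname{rank}A_J<d$, put

$$\rho_J=\max\Big\{0,\ 2\max_{i\in J}\omega_i-\gamma\min_{i\notin J}\omega_i\Big\}.$$

Let $\Gamma$ be the set of $x$ satisfying

$$|A_i(x-\psi)|\le\delta\omega_i+\delta'\omega_{\max}\quad\text{for all }i, \tag{13}$$

$$|A_i(x-\pi(Q_J))|\le\rho_J\quad\text{for all such }J\text{ and all }i\in J. \tag{14}$$

If $J$ is not $\gamma$-thin, then $\rho_J\ge\max_{i\in J}\omega_i$, so every $x\in P$ satisfies (14) for this $J$. It follows from (12) and (T2) that $\pi(P)\in\Gamma$ if there is no $\gamma$-thin set, or if $b\notin U(A)$. Otherwise let $J$ be the largest $\gamma$-thin set. The point $x^J$ satisfies (13) by (8) and (12), and it satisfies (14) by (11). Thus $\Gamma$ is always nonempty.

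Let $\phi$ be the Euclidean projection of $\phi^0$ onto $\Gamma$. The polytope $\Gamma$ is described by the rows $\pm A_i$. By Lemma 5 and (T1), its right-hand side is continuous in $(A,b)$ and PWA in $b$. So $\phi$ is continuous by (3), and it is PWA in $b$ as the optimizer of a strictly convex mp-QP. Both $\Gamma$ and $\phi^0$ commute with translations and positive dilations, which gives (a).

If $b\notin U(A)$, then $\phi^0=\pi(P)\in\Gamma$, which gives (b). If $J$ is $\gamma/2$-thin, then $\rho_J=0$, which gives (c).

For a row in a $\gamma/2$-thin set, (d) follows from (c) and (8). For any other row $i$, arrange the widths in increasing order. From $\omega_i$ upward, each is at least $\gamma/2$ times the next. Hence $\omega_i\ge(\gamma/2)^m\omega_{\max}$, and (12) and (13) give (d). ■

*Lemma 8 (Global correction):* Let $\pi$ be a $d$-center that is tame on $\mathcal Y_{j-1}$. Let $\varepsilon>0$ satisfy $\varepsilon+\sup_K\|\pi(K)-p(K)\|_K<1$. Then there is a $d$-center $\pi'$ that is tame on $\mathcal Y_j$, equals $\pi$ on $\mathcal Y_{j-1}$, and satisfies $\|\pi'(K)-\pi(K)\|_K\le\varepsilon$ for all $K$.

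*Proof:* Let $\mathcal S=(\mathcal Y_j\setminus\mathcal Y_{j-1})\cap\mathcal K_d$, and let $\mathcal M$ be the set of facet matrices of its members. These matrices are indecomposable and have fixed numbers of rows and bases. Hence the type is locally constant on $\mathcal M$, and $\mathcal M$ is locally compact.

For $A\in\mathcal M$, let $B$ be the lexicographically first basis, and put

$$T_A=\bar A_B^{-1},\qquad \hat A=\bar AT_A,\qquad \hat b=Wb.$$

Then $P(A,b)=T_AP(\hat A,\hat b)$, and $T_A$ and $\hat A$ are continuous in $A$. By (5), replacing $A$ by $\Lambda AT$ leaves $\hat A$ unchanged and replaces $T_A$ by a positive multiple of $T^{-1}T_A$. So $\hat A$ lies in $\mathcal N=\{A\in\mathcal M\mid\hat A=A\}$, which is closed in $\mathcal M$ and thus locally compact.

Choose a continuous function $\mu:\mathcal N\to(0,\varepsilon]$ that tends to zero at infinity. Combine the functions of Lemma 7 by a locally finite partition of unity on $\mathcal N$. By (C1), we obtain a continuous $\phi(A,b)$, for $A\in\mathcal N$, that satisfies (a), (b), and (c) with a threshold chosen locally in $A$, together with

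$$\|\phi(A,b)-\pi(P)\|_P\le\mu(A)\qquad(b\in U(A)). \tag{15}$$

For $P\in\mathcal S$ define

$$e(P)=\frac1{m!}\sum T_A\,\phi(\hat A,\hat b)-\pi(P), \tag{16}$$

where the sum runs over the $m!$ orderings of a facet description $(A,b)$ of $P$. Put $e=0$ on $\mathcal Y_{j-1}\cap\mathcal K_d$. By (a), $e$ has the equivariance required in Lemma 3, and $\|e(P)\|_P\le\varepsilon$ by (15). It is continuous on $\mathcal S$, since convergent polytopes in $\mathcal S$ with limit in $\mathcal S$ have convergent facet descriptions after normalization and reordering.

It remains to consider $K^k\in\mathcal S$ converging to $K\in\mathcal Y_{j-1}\cap\mathcal K_d$. Fix one term of (16) for each $k$. It corresponds to an affine copy $P^k=P(A^k,b^k)$ of $K^k$ with $A^k\in\mathcal N$. By (a), we may take $P^k$ to contain $0$ and have diameter one. We claim that

$$\|\phi(A^k,b^k)-\pi(P^k)\|_{P^k}\to0. \tag{17}$$

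It suffices to prove this along a subsequence. If $A^k$ leaves every compact subset of $\mathcal N$, use (15). Otherwise assume that $(A^k,b^k)\to(A,b)$ with $A\in\mathcal N$, and let $P=P(A,b)$.

If $P$ is full-dimensional, the affine maps from $P^k$ onto $K^k$ are bounded, so $P$ is an affine copy of $K$. Whether or not $P$ is full-dimensional, therefore, $b\notin U(A)$. By (b) and Lemma 5, $\phi(A^k,b^k)-\pi(P^k)\to0$. Hence

$$|A_i^k(\phi(A^k,b^k)-\pi(P^k))|/\omega_i^k\to0 \tag{18}$$

for every row of positive width for $P$. The remaining rows, if there are any, form a set that is eventually $\gamma$-thin for every $\gamma$. For these rows (18) follows from (c) and (8). Now (C1) gives (17).

Thus $e$ is continuous on the closed set $\mathcal Y_j\cap\mathcal K_d$. Extend it by Lemma 3. Put $\pi'=\pi+e$ in dimension $d$, and $\pi'=\pi$ in lower dimensions. The point $\pi'(K)$ is interior because $\|\pi'(K)-p(K)\|_K<1$. The rule $\pi'$ is multiplicative because it is unchanged on $\mathcal Y_0$.

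Finally we apply Lemma 6. On $\mathcal Y_{j-1}$ nothing has changed. On $\mathcal S$, (T1) follows from (a). Condition (T2) follows from (c), because passing from $A$ to $\hat A$ multiplies the widths by the entries of $W$, which are locally bounded above and away from zero. ■

Theorem 3 combines these corrections over all classes and dimensions.

*Theorem 3 (Polyhedral centers):* For a center $p$, the following are equivalent.

(i) $p$ is multiplicative.

(ii) For every $\varepsilon\in(0,1)$ there is a polyhedral center $\sigma$ such that $\|\sigma(K)-p(K)\|_K\le\varepsilon$ for every nonempty compact convex set $K$, of any dimension.

*Proof:* A polyhedral center is multiplicative on polytopes by Proposition 1(iii), and on all compact convex sets by continuity. Pointwise limits inherit this property, so (ii) implies (i).

Assume (i), and choose $0=\varepsilon_0<\varepsilon_1<\dots<\varepsilon$. We construct $d$-centers $\sigma_d$, each extending the previous one, that are within $\varepsilon_d$ of $p$ and tame on all polytopes of dimension at most $d$. The case $d=0$ is trivial.

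Given $\sigma_{d-1}$, define $\pi_0$ on the decomposable members of $\mathcal K_d$ by

$$\pi_0(T(K\times L))=T(\sigma_{d-1}(K),\sigma_{d-1}(L)).$$

This is well defined by Lemma 1 and the multiplicativity of $\sigma_{d-1}$. It is continuous by the subsequence argument that showed these bodies to form a closed set.

Since $p$ is multiplicative, $\|(x,y)\|_{K\times L}=\max\{\|x\|_K,\|y\|_L\}$. So $\pi_0$ is within $\varepsilon_{d-1}$ of $p$. Extend $\pi_0-p$ by Lemma 3, and put $\pi_0=\sigma_{d-1}$ in lower dimensions. This gives a $d$-center within $\varepsilon_{d-1}$ of $p$.

This $d$-center is tame on $\mathcal Y_0$. By Lemma 6 we need only consider a decomposable facet matrix $A$ with $d$ columns. For a basis $B$, the matrix $AA_B^{-1}$ is block diagonal up to permutations, and it is continuous in $A$ within a type. Condition (T1) holds factor by factor. A $\gamma$-thin set meets each block in the empty set, the whole block, or a $\gamma$-thin set. The set $A_JP$ is the product of the corresponding images, so (T2) also holds factor by factor.

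Apply Lemma 8 successively for $j=1,2,\dots$, with tolerances $2^{-j}(\varepsilon_d-\varepsilon_{d-1})$. The resulting $d$-centers $\pi_j$ converge uniformly in the norms $\|\cdot\|_K$. Their limit $\sigma_d$ is a $d$-center within $\varepsilon_d$ of $p$, and it equals $\pi_j$ on $\mathcal Y_j$. All polytopes with a given type of facet matrix lie in a single $\mathcal Y_j$. So $\sigma_d$ is tame on all polytopes of dimension at most $d$, by Lemma 6.

Together the $\sigma_d$ form a center $\sigma$. It is polyhedral by (T1) and Lemma 5. ■

*Corollary 1:* For every $\varepsilon\in(0,1)$ there is a single rule with the following properties on all problems (1) with bounded optimal sets. The selected optimizer satisfies (i)–(iii) of Theorem 2. If $p(\theta)$ is the centroid of $X^*(\theta)$, then

$$x^*(\theta)\in p(\theta)+\varepsilon\,(X^*(\theta)-p(\theta)).$$

Moreover, suppose that any of the data, including $A$ and $H$, are perturbed so that the optimal sets converge in the Hausdorff metric to the unperturbed one and have the same dimension as it. Then the selected optimizers converge.

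*Proof:* Apply Theorem 3 to the centroid, and use Theorem 2 and Definition 4. ■

## VI. EXAMPLE

For $0\le\theta\le1$, consider

$$\min_{x\in\mathbb R^3}\{-x_1-x_2-x_3\mid x\ge0,\ x_1+x_2+x_3\le1,\ x_2\le\theta\}.$$

For $0<\theta<1$ the optimal set is a trapezoid. Each selection below has $x_1=x_3=(1-x_2)/2$, so we give only $x_2$.

If $x_2$ is replaced by the variable $\kappa x_2$, with $\kappa>0$, the minimum norm method yields

$$x_2=\min\Big\{\theta,\ \frac1{1+2\kappa^2}\Big\}.$$

The boundary between the two regions can thus be placed anywhere in $(0,1)$ by a change of units. The centroid does not depend on units, but it gives

$$x_2=\frac{\theta(3-2\theta)}{3(2-\theta)},$$

which is not PWA.

We now apply the rule of Theorem 1. In the coordinates $(x_1,x_2)$, the facet matrix has rows $(-1,0)$, $(0,-1)$, $(1,1)$ and $(0,1)$. Its nonzero minors are $\pm1$, so $\bar A=A$, and $v$ is proportional to $(\sqrt3,\sqrt2,\sqrt3,\sqrt2)$.

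With these speeds, the parallel sides meet at time $\theta/(2\sqrt2)$, and the short side vanishes at time $(1-\theta)/(2\sqrt3-\sqrt2)$. The earlier event leaves a segment or a triangle, respectively, and the rule selects its centroid. The result is

$$x_2^*(\theta)=\min\Big\{\frac\theta2,\ \frac13-\frac{4-\sqrt6}{15}(1-\theta)\Big\}.$$

There are two regions, which meet at $\theta=2/(1+\sqrt6)$ for every choice of variables.

## VII. CONCLUSIONS

A convex mp-QP whose optimal sets contain no line has a piecewise affine solution that is determined by those sets alone. The solution and its regions are unaffected by affine reformulations of the decision variables, and the solution is continuous wherever the optimal set map is lower semicontinuous.

For bounded optimal sets, the selection can also be made stable under perturbations that preserve dimension. Compatibility with products is the only obstruction to approximating a given center by such selections.

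The rule of Theorem 1 is explicit, whereas Theorem 3 is an existence result. We have not bounded the number of regions produced by either.

## REFERENCES

[1] J. Spjøtvold, P. Tøndel, and T. A. Johansen, "Unique polyhedral representations of continuous selections for convex multiparametric quadratic programs," in *Proc. American Control Conference*, 2005.

[2] J. Spjøtvold, P. Tøndel, and T. A. Johansen, "Continuous selection and unique polyhedral representation of solutions to convex parametric quadratic programs," *J. Optim. Theory Appl.*, vol. 134, pp. 177–189, 2007.

[3] A. Bemporad, M. Morari, V. Dua, and E. N. Pistikopoulos, "The explicit linear quadratic regulator for constrained systems," *Automatica*, vol. 38, pp. 3–20, 2002.

[4] M. Finzel and W. Li, "Piecewise affine selections for piecewise polyhedral multifunctions and metric projections," *J. Convex Anal.*, vol. 7, 2000.

[5] C. N. Jones, E. C. Kerrigan, and J. M. Maciejowski, "Lexicographic perturbation for multiparametric linear programming with applications to control," *Automatica*, vol. 43, 2007.

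[6] S. Han and J.-S. Pang, "Continuous selections of solutions to parametric variational inequalities," *SIAM J. Optim.*, vol. 34, 2024.

[7] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.

[8] B. Grünbaum, "Measures of symmetry for convex sets," in *Convexity*, Proc. Sympos. Pure Math., vol. 7. Amer. Math. Soc., 1963.

[9] M. Meyer, C. Schütt, and E. M. Werner, "Affine invariant points," arXiv:1301.2606, 2013.

[10] O. Mordhorst, "New results on affine invariant points," arXiv:1509.06023, 2015.

[11] D. Pavlov and S. Telen, "Santaló geometry of convex polytopes," arXiv:2402.18955, 2024.

[12] M. Maschler, B. Peleg, and L. S. Shapley, "Geometric properties of the kernel, nucleolus, and related solution concepts," *Math. Oper. Res.*, vol. 4, 1979.

[13] O. Aichholzer, F. Aurenhammer, D. Alberts, and B. Gärtner, "A novel type of skeleton for polygons," *J. Universal Computer Science*, vol. 1, 1995.

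[14] M. A. Perles and M. Maschler, "The super-additive solution for the Nash bargaining game," *Int. J. Game Theory*, vol. 10, 1981.

[15] A. R. Curtis and J. K. Reid, "On the automatic scaling of matrices for Gaussian elimination," *J. Inst. Math. Appl.*, vol. 10, 1972.

[16] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, pp. 263–265, 1952.
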